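# Look-Alike Clustering at Every Cluster Size: A Precise Analysis of Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Look-alike clustering protects users by releasing one representative per cluster in place of their sensitive features. Javanmard and Mirrokni computed the limiting risk of min-norm regression on such data for a fixed number of isotropic Gaussian clusters with known centers. In the overparametrized regime they also required the centers to be orthogonal, of equal norm, and supported on the sensitive features. We characterize the risk for any number of clusters between $1$ and the sample size $n$. The result allows any arrangement of the centers, cluster-specific covariances, non-Gaussian features, and empirical cluster averages as representatives. Its error has the optimal order $n^{-1/2}$, uniformly in the ridge penalty and down to the min-norm estimator. Closed forms show that averages and centers have different risks even for a fixed number of clusters, and that averaging creates an additional peak in the risk. For underparametrized isotropic mixtures with few components, they also give the exact cluster size above which anonymization can improve generalization.

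## 1 Introduction

A curator who cannot share the sensitive features of individual users can partition the users into clusters and share a common value of these features within each cluster. If every cluster has at least $m$ members, the released sensitive features are $m$-anonymous. We ask how well a linear model trained on the released data predicts for a new user.

Javanmard and Mirrokni [JM23] answered this question in the proportional regime, and found that anonymization can lower the risk when the sensitive signal is weak. Their theorems have four restrictions.

1. The number of clusters $k$ is fixed, although $m$-anonymity permits $k\approx n/m$.
2. The representatives are population centers, whereas a curator would compute averages.
3. In the overparametrized regime, the centers are orthogonal, have equal norm, and vanish on the non-sensitive features. The general case is left open there.
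4. The clusters are isotropic Gaussians, so the two kinds of features are independent within a cluster.

We remove all four restrictions. Removing the first two changes the qualitative conclusions.

Several other lines of work are close to ours. Precise asymptotics for learning on mixtures with a fixed number of components appear in [LSG+21, PKLS23, DSK+23], and misspecified min-norm regression is treated in [HMRT22]. Deterministic equivalents for the resolvent of a noncentered random matrix are given in [HLN07] and, with sample-dependent covariances, in [ZZXS25]. Our equations (3.1) are of this known type. Those results concern a spectral parameter away from zero and do not by themselves give the risk, because here the response depends on a part of the features that has been removed from the design.

Huang, Ye, Laha and Austern [HYLA26] show that the zero pattern of a design can create several peaks in the risk. They treat centered Gaussian designs with commuting covariances, a well-specified response and a vanishing ridge. The additional peak that we find is an instance of their mechanism, in a model outside these assumptions. Finally, replacing features by group means is known as microaggregation and has been studied in fixed dimension [SS05]. Aggregation of responses in the proportional regime is analyzed in [JCM+24].

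### 1.1 Summary of contributions

Let $p$ and $q$ be the numbers of sensitive and non-sensitive features.

- Theorem 3.1 gives the risk of the look-alike estimator up to $O_P(n^{-1/2})$, for every $k$ and every ridge penalty $\lambda\ge0$, away from the interpolation thresholds. The matrix of centers may have any rank.
- Theorem 3.2 settles the general overparametrized case of [JM23] in closed form. Theorem 3.4 extends their formulas for balanced orthogonal clusters to $k$ proportional to $n$.
- Theorem 3.3 gives closed forms for empirical averages. There are three regimes instead of two, separated by $k=p$, $q+k=n$ and $p+q=n$.
- Theorem 4.1 shows that, when $p+q<n$, the gain at weak signal found in [JM23] persists exactly for mean cluster sizes above an explicit threshold.

Section 5 outlines the proofs, which are given in the appendix.

## 2 Model

The users $[n]$ are partitioned into nonempty clusters $\mathcal C_1,\dots,\mathcal C_k$. For $i\in\mathcal C_\ell$,
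$$x_i=\mu_i+\Sigma_\ell^{1/2}(z_{i1},\dots,z_{id})^{\mathsf T},\qquad y_i=\langle x_i,\theta_0\rangle+\sigma z_{i,d+1}.$$
The matrix $Z=(z_{ia})\in\mathbb R^{n\times(d+1)}$ has independent entries with mean zero and variance one. The partition and the means $\mu_i$ are deterministic. The model of [JM23], conditioned on the cluster labels, is the case of Gaussian $Z$, $\Sigma_\ell=I$, and means that are constant on clusters.

**Two anonymization schemes.** The first $p$ coordinates are sensitive (subscript s), and the other $q=d-p$ are non-sensitive (subscript ns). Put $J=\mathrm{diag}(0_p,I_q)$, $r_{\rm s}=\|\theta_{0,\rm s}\|$ and $r_{\rm ns}=\|\theta_{0,\rm ns}\|$. The released matrix $X_L\in\mathbb R^{n\times d}$ has one row per user and is formed in one of two ways.

- *Centers:* $x_{i,\rm s}$ is replaced by a deterministic vector, by default $\mu_{i,\rm s}$.
- *Averages:* $x_{i,\rm s}$ is replaced by the average of the sensitive features over the cluster of $i$.

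Let $A=n^{-1/2}\mathbb EX_L=[A_{\rm s},A_{\rm ns}]$ and $\bar y=n^{-1/2}\mathbb Ey$. For $\lambda\ge0$ the look-alike estimator is
$$\hat\theta_\lambda=(X_L^{\mathsf T}X_L+n\lambda I)^\dagger X_L^{\mathsf T}y.$$
Thus $\hat\theta_0$ is the min-norm estimator. If the features of a new user have second moment matrix $\Gamma$, the prediction risk is
$$\mathrm{Risk}(\theta)=\sigma^2+(\theta-\theta_0)^{\mathsf T}\Gamma(\theta-\theta_0).$$
An isotropic mixture with center matrix $M$ and priors $\pi$ has $\Gamma=I+M\,\mathrm{diag}(\pi)M^{\mathsf T}$.

Fix constants $L\ge1$ and $\eta\in(0,1]$.

**Assumption 1.** We have $1\le q\le d\le Ln$, $L^{-1}I\preceq\Sigma_\ell\preceq LI$ and $\mathbb E|z_{ia}|^{4+\eta}\le L$. Each of $\sigma,\|\theta_0\|,\|A\|,\|\bar y\|,\|\Gamma\|$ is at most $L$.

Matrix norms are operator norms unless marked otherwise. When $k$ is proportional to $n$, the assumption allows centers of norm of order $\sqrt n$.

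**Assumption 2.** For averages let $r=\min(p,k)$. For centers let $r$ be the number of singular values of $A_{\rm s}$ that are at least $1/L$. One of the following holds.

- (O) $q+r\ge n+n/L$.
- (U) $q+r\le n-n/L$. In addition, $|p-k|\ge n/L$ for averages, and $\mathrm{rank}(A_{\rm s})=r$ for centers.

## 3 Main results

Each cluster contributes two *blocks* $j=(\ell,1),(\ell,2)$. Let $P_{(\ell,1)}$ be the orthogonal projection onto the indicator vector of $\mathcal C_\ell$. Let $P_{(\ell,2)}$ project onto the vectors supported on $\mathcal C_\ell$ with zero sum. Blocks with $P_j=0$ are discarded. Put $\Sigma_j=\Sigma_\ell$. Let $J_j=I$ for the blocks $(\ell,1)$ under averages, and $J_j=J$ in all other cases. Finally, put $S_j=J_j\Sigma_jJ_j$.

For $\lambda>0$, consider the following equations in $a_j,b_j\ge0$:
$$Q=\begin{pmatrix}\lambda I+\sum_ja_jS_j&-A^{\mathsf T}\\A&I+\sum_jb_jP_j\end{pmatrix}^{-1},\qquad b_j=\frac{\mathrm{tr}(S_jQ_{11})}n,\qquad a_j=\frac{\mathrm{tr}(P_jQ_{22})}n.\tag{3.1}$$
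Take independent $h\sim\mathsf N(0,\frac1n\sum_j\nu_j^2S_j)$ and $g\sim\mathsf N(0,\frac1n\sum_j\tau_j^2P_j)$, and define
$$\begin{pmatrix}\theta_*\\v_*\end{pmatrix}=Q\begin{pmatrix}\sum_ja_jJ_j\Sigma_j\theta_0+h\\\bar y+g\end{pmatrix}.\tag{3.2}$$
The variances are determined by the linear system
$$\nu_j^2=\mathbb E\|P_jv_*\|^2,\qquad\tau_j^2=\sigma^2+\mathbb E\|\Sigma_j^{1/2}(\theta_0-J_j\theta_*)\|^2.\tag{3.3}$$
Set $\mathcal R_\lambda=\mathbb E\,\mathrm{Risk}(\theta_*)$. Blocks with the same $(\Sigma_j,J_j)$ can be merged by adding their $P_j$, $a_j$ and $\nu_j^2$. With a common covariance, this leaves one block for centers and two for averages, whatever the value of $k$.

**Theorem 3.1 (Look-alike estimator, any number of clusters).** *Consider either scheme under Assumptions 1 and 2. For $\lambda>0$, the systems (3.1) and (3.3) have unique nonnegative solutions. There is $C=C(L,\eta)$ such that $\lambda\mapsto\mathcal R_\lambda$ is $C$-Lipschitz, so that $\mathcal R_0=\lim_{\lambda\downarrow0}\mathcal R_\lambda$ exists. For every $\lambda\ge0$ and $t>0$,*
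$$\mathbb P\Big(|\mathrm{Risk}(\hat\theta_\lambda)-\mathcal R_\lambda|>\frac t{\sqrt n}\Big)\le\frac C{t^2}+Cn^{-\eta/4}.$$

**Remark.** The order $n^{-1/2}$ cannot be improved. Take Gaussian data, the center scheme, zero means, $\theta_0=0$, $\Sigma_\ell=\Gamma=I$ and $q=n/2$. Then $\mathrm{Risk}(\hat\theta_0)$ has the law of $\sigma^2(1+\chi^2_q/\chi^2_{n-q+1})$ with independent chi-squared variables, and this fluctuates at order $n^{-1/2}$.

We next solve the equations at $\lambda=0$. In the rest of this section, Assumption 1 holds, $\Sigma_\ell=I$, the means are constant on clusters, and the center scheme uses these means. We let
$$p/n\to\psi_p>0,\qquad q/n\to\psi_q>0,\qquad k/n\to\kappa\in[0,1],$$
and write $\psi_d=\psi_p+\psi_q$ and $B=A^{\mathsf T}A=\frac1n\sum_i\mu_i\mu_i^{\mathsf T}$.

**Assumption 3.** The matrices $B$ and $\Gamma-I$ have rank $o(n)$.

This covers a mixture with $o(n)$ components in any arrangement. Each component may be split into many small clusters.

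**Theorem 3.2 (Arbitrary centers, overparametrized regime).** *Consider the center scheme under Assumption 3, with $\psi_q>1$. Let $W=(J+B)/(\psi_q-1)$ and $u=(I+W)^{-1}\theta_0$. Then*
$$\mathrm{Risk}(\hat\theta_0)=\sigma^2+\frac{\sigma^2+r_{\rm s}^2}{\psi_q-1}+u^{\mathsf T}(\Gamma+W)u+o_P(1).$$

For a fixed number of orthogonal centers of equal norm on the sensitive features, this reduces to [JM23, Theorem 3.2].

**Theorem 3.3 (Cluster averages, three regimes).** *Consider the average scheme under Assumption 3. Then $\mathrm{Risk}(\hat\theta_0)=\mathcal R+o_P(1)$, with $\mathcal R$ as follows.*

*(i) If $\kappa>\psi_p$ and $\psi_d<1$, then*
$$\mathcal R=\frac{\kappa}{(\kappa-\psi_p)(1-\psi_d)}\Big((1-\psi_p)\sigma^2+\frac{\psi_q(1-\kappa)}{1-\psi_p}r_{\rm s}^2\Big).$$

*(ii) If $\kappa<\psi_p$ and $\psi_q+\kappa<1$, let $W=(\kappa I+B_{\rm ss})/(\psi_p-\kappa)$ and $u=(I+W)^{-1}\theta_{0,\rm s}$. Then*
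$$\mathcal R=\frac{\psi_p}{\psi_p-\kappa}\cdot\frac{(1-\kappa)\sigma^2+\psi_qr_{\rm s}^2}{1-\kappa-\psi_q}+u^{\mathsf T}(\Gamma_{\rm ss}+W)u.$$

*(iii) If $\psi_d>1$ and $\psi_q+\kappa>1$, let*
$$\omega=\frac{(1-\kappa)(\psi_d-1+\kappa)}{(\psi_d-1)(\psi_q+\kappa-1)},\qquad W=\frac{\kappa I+B}{\psi_d-1}+\omega J,\qquad u=(I+W)^{-1}\theta_0.$$
*Then*
$$\mathcal R=\sigma^2\Big(1+\frac\kappa{\psi_d-1}\Big)+\omega(\sigma^2+r_{\rm s}^2)+u^{\mathsf T}(\Gamma+W)u.$$

We draw three conclusions.

1. The case $k=n$ means no anonymization. It extends [JM23, Theorem 3.3] to arbitrary centers.
2. If $\sigma>0$, the risk diverges at each boundary between regimes, so Assumption 2 cannot be dropped. The peak at $\kappa=\psi_p$, where the mean cluster size is $n/p$, is invisible when $k$ is fixed.
3. Averages and centers differ even for fixed $k$. Take $\kappa=0$, $\psi_q<1$ and $\Gamma=I+B$. The value in (ii) exceeds the value for centers in [JM23, Theorem 3.1] by
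$$\sum_{(b,e)}\langle e,\theta_{0,\rm s}\rangle^2\,\frac{1+b+b/\psi_p}{(1+b/\psi_p)^2},$$
summed over orthonormal eigenpairs of $B_{\rm ss}$ with $b>0$. The insensitivity to cluster sizes and to the scale of the centers observed there is therefore specific to population centers.

The next result is an example in which the rank of the centers is proportional to $n$.

**Theorem 3.4 (Many orthogonal centers).** *Consider the center scheme with $k\le p$ clusters of equal size. Let the centers be the columns of $\sqrt{\gamma k}\,U$, where $\gamma>0$ is fixed and $U$ has orthonormal columns supported on the sensitive features. Suppose that $\Gamma=I+B$, $\|U^{\mathsf T}\theta_0\|^2=\rho r_{\rm s}^2$ and $\psi_q+\kappa\ne1$.*

*If $\psi_q+\kappa<1$, let $\beta=0$. Otherwise let $\beta$ be the positive root of $\beta+1-\kappa\gamma/(\beta+\gamma)=\psi_q$. Put $\zeta=\beta/(\beta+\gamma)$, $D=\max(\psi_q,1-\kappa)$ and*
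$$\tau^2=\frac{D^2(\sigma^2+r_{\rm s}^2)+\beta^2r_{\rm ns}^2+\psi_q\gamma\zeta^2\rho r_{\rm s}^2}{D^2-\psi_q(1-\kappa+\kappa\zeta^2)}.$$
*Then*
$$\mathrm{Risk}(\hat\theta_0)=\tau^2-\rho r_{\rm s}^2+(1+\gamma)\Big(\zeta^2\rho r_{\rm s}^2+\frac{\kappa\gamma\tau^2}{(\beta+\gamma)^2}\Big)+o_P(1).$$

### 3.1 Imperfect clusterings

Theorem 3.1 does not require users in a cluster to have the same mean, or the deterministic representatives to be correct. With a common covariance, it therefore gives the risk under arbitrary clustering errors, provided the clustering is independent of $Z$. In comparison, [JM23, Proposition 3.4] gives an upper bound for small errors when $\psi_q\notin[1/2,2]$. That bound permits clusterings computed from the training features, which we do not cover.

## 4 How large must the clusters be for anonymization to help?

Suppose that $\psi_d<1$ and $\sigma>0$. Without anonymization the limiting risk is $\sigma^2/(1-\psi_d)$. As in [JM23], define the gain $\Delta$ as the ratio of this number to the risk after anonymization. They show that $\Delta>1$ for small $r_{\rm s}/\sigma$ when $k$ is fixed. For small clusters this can fail.

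**Theorem 4.1 (Critical cluster size).** *In the setting of Theorem 3.3, let $\psi_d<1$, $\sigma>0$ and $\kappa\notin\{\psi_p,1\}$. Let $\kappa_*$ be the smaller root of*
$$\kappa^2-(1-\psi_q+\psi_p\psi_d)\kappa+\psi_p^2=0.$$
*Then $0<\kappa_*<\psi_p$, and the following hold.*

*(a) If $\kappa>\kappa_*$, then $\Delta<1$ for every signal and every arrangement of centers.*

*(b) If $\kappa<\kappa_*$, then $\Delta>1$ whenever $r_{\rm s}/\sigma$ is below a positive constant depending only on $L,\psi_p,\psi_q,\kappa$.*

For $\psi_p=0.5$ and $\psi_q=0.4$, the critical mean cluster size is $1/\kappa_*\approx2.74$. Pairs lie exactly on the peak, while triples improve on the raw data at weak signal.

A moderate cluster size can also beat both extremes. Take $\psi_p=0.8$, $\psi_q=0.1$, $\sigma=1$, $r_{\rm s}=3$, $B=0$ and $\Gamma=I$. Theorem 3.3 gives risk $10$ without anonymization, $11.11$ for fixed $k$, and $9.88$ for clusters of size four.

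## 5 Overview of proof techniques

The proof in [JM23] reduces a Gaussian min-max problem to $O(k)$ scalar variables. We use a different route, in four steps.

1. We show that the nonzero singular values of $n^{-1/2}X_L$ stay away from zero. The risk then agrees, with high probability, with a function of $Z$ that is smooth uniformly in $\lambda\ge0$.
2. We show that this function concentrates and that its mean is universal, using the entrywise interpolation of [KY17].
3. We compare the Gaussian model with an $N$-fold lift. Such lifts are used in [HT05, BBvH23]. We double $N$ repeatedly, interpolating between two independent copies and one system of twice the size, in the manner of [GT02].
4. We compute the limit $N\to\infty$ at fixed $\lambda>0$ by the second-order Stein formula [BZ21].

The rate comes entirely from the first three steps. In particular, we never need stability of (3.1) near $\lambda=0$.

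## A Proofs of theorems and technical lemmas

Unless stated otherwise, $c,C,K$ depend only on $L$ and $\eta$. We may assume that $n$ is large and that $L\ge7$, so that Gaussian entries satisfy Assumption 1. For an $n_1\times n_2$ matrix, $s_{\min}$ denotes its $\min(n_1,n_2)$-th singular value.

### A.1 Preliminaries

In both schemes,
$$[X_L,y]=\sqrt n\,[A,\bar y]+\sum_jP_jZ\,\Xi_j^{\mathsf T},\qquad\Xi_j=\begin{pmatrix}J_j\Sigma_j^{1/2}&0\\\theta_0^{\mathsf T}\Sigma_j^{1/2}&\sigma\end{pmatrix}.$$
Let $\mathcal Y$ be the symmetric matrix on $\mathbb R^{d+1}\oplus\mathbb R^n$ with zero diagonal blocks and lower left block $n^{-1/2}[X_L,y]$. Writing $\alpha=(i,a)$, we have $\mathcal Y=\mathbb E\mathcal Y+\sum_\alpha z_\alpha E_\alpha$, where
$$E_\alpha=n^{-1/2}\sum_j(\mathsf r_{ij}\mathsf c_{ja}^{\mathsf T}+\mathsf c_{ja}\mathsf r_{ij}^{\mathsf T}),\qquad\mathsf r_{ij}=(0,P_je_i),\quad\mathsf c_{ja}=(\Xi_je_a,0).$$
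At most two values of $j$ contribute for each $i$. For any vector $\xi$, we have $\sum_{i,j}\langle\mathsf r_{ij},\xi\rangle^2\le\|\xi\|^2$ and $\sum_a\langle\mathsf c_{ja},\xi\rangle^2\le C\|\xi\|^2$. Together with the orthogonality of the $P_j$, this gives
$$\Big\|\sum_\alpha x_\alpha E_\alpha\Big\|_F\le\frac{C\|x\|}{\sqrt n},\qquad\sum_\alpha\|E_\alpha\xi\|^2\le C\|\xi\|^2.\tag{A.1}$$

**Gaussian rotation.** If $Z$ is Gaussian, we may rotate $\mathbb R^n$ so that every $P_j$ is a coordinate projection. This changes neither the law of $Z$ nor the estimator. The rows are then independent and each belongs to one block. We write $\Sigma_i,J_i,S_i$ for the matrices of the block containing row $i$.

**Truncation.** Let $\delta=\eta/(16+4\eta)$ and $T_n=2n^{1/2-\delta}$. Obtain $z'_\alpha$ by centering and standardizing $z_\alpha\mathbf 1\{|z_\alpha|\le T_n/2\}$. Since $(T_n/2)^{4+\eta}=n^{2+\eta/4}$, truncation changes the mean by $O(n^{-3/2})$ and the variance by $O(n^{-1-\eta/4})$. Hence $|z'_\alpha|\le T_n$ and $\mathbb E(z_\alpha')^4\le C$.

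With probability at least $1-Cn^{-\eta/4}$, no entry is truncated and $\|Z'\|_F^2\le n^{2+\eta/4}$. Therefore
$$\mathbb P(\|Z-Z'\|_F>C)\le Cn^{-\eta/4}.\tag{A.2}$$
For a standard Gaussian matrix $G$, Gaussian tails also give $\mathbb E\|G-G'\|_F\le C$.

### A.2 The spectral gap

We use the spectrum universality theorem of [BvH24, Section 2.2.1]. Let $\mathsf X=\mathsf X_0+\sum_\alpha\mathsf X_\alpha$ be self-adjoint of size $n_0$, with $\mathsf X_0$ deterministic and independent centered self-adjoint summands of norm at most $R_0$. Put
$$v^2=\|\mathbb E(\mathsf X-\mathsf X_0)^2\|,\qquad v_*^2=\sup_{\|x\|=\|x'\|=1}\mathbb E|\langle x,(\mathsf X-\mathsf X_0)x'\rangle|^2.$$
Let $\mathsf G$ be Gaussian with the same mean and covariance as $\mathsf X$, under any coupling. Then, with probability at least $1-n_0e^{-t}$, the Hausdorff distance between their spectra is at most a universal constant times
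$$v_*t^{1/2}+R_0^{1/3}v^{2/3}t^{2/3}+R_0t.\tag{A.3}$$

**Lemma A.1.** *With probability at least $1-Cn^{-\eta/4}$, we have $\|\mathcal Y\|\le K$ and every nonzero singular value of $n^{-1/2}X_L$ is at least $1/K$.*

*Proof.* We begin with two facts.

*Fact 1.* Let $Y=[Y_1,Y_2]$ with $\|Y\|\le K$, and let $\Pi_1$ project onto $\mathrm{range}(Y_1)^\perp$. Suppose the nonzero singular values of $Y_1$ and $\Pi_1Y_2$ are at least $c$. Then those of $Y$ are at least $c/(1+K/c)$, and $\mathrm{rank}\,Y=\mathrm{rank}\,Y_1+\mathrm{rank}\,\Pi_1Y_2$. Indeed,
$$Y=[Y_1,\Pi_1Y_2]\begin{pmatrix}I&Y_1^\dagger Y_2\\0&I\end{pmatrix}.$$
The two parts of the first factor have orthogonal ranges, and the inverse of the second has norm at most $1+K/c$.

*Fact 2* (compare [BC10]). Let $Y=Y_0+(Ln)^{-1/2}G$ be $n_1\times n_2$, with $Y_0$ deterministic, $G$ standard Gaussian and $n_2+n/(3L)\le n_1\le Ln$. Then $\mathbb P(s_{\min}(Y)\le c,\ \|Y\|\le K)\le e^{-n}$ for small $c$.

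To see this, take a $(c/K)$-net of the unit sphere with at most $(3K/c)^{n_2}$ points. On the event in question, some net point has $\|Yx\|\le2c$. Bounding the density of $Yx$ by its maximum shows that each point does so with probability at most $(Cc)^{n_1}$. A union bound proves the claim.

*Gaussian entries.* Rotate as in A.1 and write $n^{-1/2}X_L=[X_{\rm s},X_{\rm ns}]$. The rows of $[X_L,y]$ are independent Gaussians with bounded covariances, so the usual net argument gives $\|\mathcal Y\|\le K$ with probability at least $1-e^{-n}$.

Since $\Sigma_i\succeq I/L$, we can write $[X_{\rm s},X_{\rm ns}]=X'+(Ln)^{-1/2}G$ with $G$ independent of $X'$. Here $G$ has independent standard normal entries in all non-sensitive positions and, for averages, in the sensitive positions of the $k$ rows of type $(\ell,1)$. Its other entries are zero. For averages, the remaining $n-k$ rows of $X_{\rm s}$ vanish.

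Suppose first that we use averages, (U) holds and $p>k$. Take as *test matrices* the $k\times p$ nonzero part of $X_{\rm s}$ and the $(n-k)\times q$ part of $X_{\rm ns}$ in the remaining rows. By Fact 2, both have $s_{\min}\ge c$ with probability at least $1-Ce^{-n}$. These two bounds imply the gap by Fact 1.

In all other cases, choose a deterministic $p\times r'$ matrix $V$ with orthonormal columns as follows.

- For centers, take the top $r'=r$ right singular vectors of $A_{\rm s}$.
- For averages under (U), take $V=I_p$.
- For averages under (O), take $r'=\max(0,r-\lceil n/(2L)\rceil)$ coordinate vectors.

The test matrix is $Y=[X_{\rm s}V,X_{\rm ns}]$, and empty blocks are omitted below. The matrix $X_{\rm s}V$ has rank $r'$ and $s_{\min}\ge c$, by definition for centers and by Fact 2 for averages.

Condition on $X'$ and on the sensitive part of $G$. The projection of $X_{\rm ns}$ onto $\mathrm{range}(X_{\rm s}V)^\perp$ is then a shifted Gaussian matrix of size $(n-r')\times q$, with $|n-r'-q|\ge n/(3L)$. Facts 2 and 1 give $s_{\min}(Y)\ge c$ with probability at least $1-Ce^{-n}$. Under (U), $Y$ and $n^{-1/2}X_L$ have the same nonzero singular values. Under (O), $n^{-1}X_LX_L^{\mathsf T}\succeq YY^{\mathsf T}\succeq c^2I$. In both cases the gap follows.

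*General entries.* In every case, the gap followed deterministically from a bound on $\|\mathcal Y\|$ and lower bounds on $s_{\min}$ of the test matrices. Transpose a test matrix $Y$ if necessary so that it is tall. The distance from zero to the spectrum of
$$\begin{pmatrix}I&Y\\Y^{\mathsf T}&0\end{pmatrix}\quad\text{is}\quad\min\Big\{1,\tfrac12\big(\sqrt{1+4s_{\min}(Y)^2}-1\big)\Big\}.$$
Apply (A.3) with $t=\log^2n$ to this matrix and to $\mathcal Y$, both built from $Z'$. By (A.1), $v\le C$, $v_*\le Cn^{-1/2}$ and $R_0\le Cn^{-\delta}$, so (A.3) tends to zero. The Gaussian bounds thus hold for $Z'$ with adjusted constants. By (A.1) and (A.2), passing from $Z'$ to $Z$ changes each of these matrices by at most $Cn^{-1/2}$ in norm, outside an event of probability $Cn^{-\eta/4}$. ∎

### A.3 A smooth version of the risk

Fix an even smooth compactly supported function $\chi$ that equals one on $[1/K,K]$ and vanishes near zero. Let $f_\lambda(s)=\chi(s)s/(s^2+\lambda)$. Fix also a smooth compactly supported $\tilde f$ with $\tilde f(s)=s$ on $[-K,K]$. Let $\Pi=I-e_{d+1}e_{d+1}^{\mathsf T}$. Padding $\theta_0$ and $\Gamma$ with zeros, define
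$$F_\lambda(Z)=\sigma^2+\big\|\Gamma^{1/2}\big(f_\lambda(\Pi\mathcal Y\Pi)\tilde f(\mathcal Y)e_{d+1}-\theta_0\big)\big\|^2.$$
On the event of Lemma A.1, the singular value decomposition shows that $F_\lambda=\mathrm{Risk}(\hat\theta_\lambda)$ for all $\lambda\ge0$. For every $Z$,
$$|F_\lambda|\le C,\qquad|F_\lambda-F_{\lambda'}|\le C|\lambda-\lambda'|.\tag{A.4}$$

We now drop the subscript $\lambda$. A *word* is a product of boundedly many factors of the form $\Pi$, $\Gamma$, $e^{\mathrm it\mathcal Y}$ or $e^{\mathrm it\Pi\mathcal Y\Pi}$. Its *length* is one plus the sum of the values $|t|$. Words have norm at most $C$. A *mixture* is an integral over words against a deterministic complex measure, under whose total variation each moment of the total length is bounded by a constant.

Each derivative of $f_\lambda$ is bounded uniformly in $\lambda\ge0$. By Fourier inversion, $F-\sigma^2$ is therefore a mixture of terms $x^{\mathsf T}Ux'$, with $U$ a word and $x,x'\in\{e_{d+1},\theta_0\}$. The derivative of $e^{\mathrm it\mathcal Y}$ in direction $E$ is $\mathrm it\int_0^1e^{\mathrm ist\mathcal Y}Ee^{\mathrm i(1-s)t\mathcal Y}ds$. Hence the $l$-th derivative of $F$ in direction $E$ is a mixture of terms
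$$x^{\mathsf T}U_0EU_1\cdots EU_lx'.\tag{A.5}$$
For $l\ge2$, such a term is at most $C\|E\|^{l-2}\|EU_0^{\mathsf T}x\|\,\|EU_lx'\|$. By (A.1) and Cauchy–Schwarz,
$$\|\nabla F\|\le Cn^{-1/2},\qquad|\partial_\alpha^lF|\le C_ln^{-l/2},\qquad\sum_\alpha|\partial_\alpha^lF|\le C_ln^{1-l/2}\quad(l\ge2).\tag{A.6}$$

**Lemma A.2.** *We have $\mathrm{Var}\,F(Z')\le C/n$ and $|\mathbb EF(Z')-\mathbb EF(G)|\le Cn^{-1/2}$, where $G$ is standard Gaussian.*

*Proof.* Consider any array with entries in $[-T_n,T_n]$. Let $\Lambda_\alpha^{(l)}$ be the supremum of $|\partial_\alpha^lF|$ as entry $\alpha$ ranges over this interval and the others stay fixed. It does not depend on entry $\alpha$. Taylor expansion at the given array to order $s_0=\lceil1/\delta\rceil$ gives
$$\Lambda_\alpha^{(l)}\le\sum_{s<s_0}(2T_n)^s|\partial_\alpha^{l+s}F|+Cn^{-l/2-1}.$$
Summing and using (A.6), we obtain
$$\sum_\alpha\Lambda_\alpha^{(3)}\le Cn^{-1/2},\qquad\sum_\alpha(\Lambda_\alpha^{(2)})^2\le\frac Cn\sum_\alpha\Lambda_\alpha^{(2)}\le\frac Cn.$$

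Let $Z'_{[\alpha]}$ be $Z'$ with entry $\alpha$ set to zero. Then
$$|F(Z')-F(Z'_{[\alpha]})|\le|z'_\alpha||\partial_\alpha F(Z'_{[\alpha]})|+|z'_\alpha|^2\Lambda_\alpha^{(2)},\qquad|\partial_\alpha F(Z'_{[\alpha]})|\le|\partial_\alpha F(Z')|+|z'_\alpha|\Lambda_\alpha^{(2)}.$$
Take second moments in the first inequality, using independence from $z'_\alpha$, and then in the second. The Efron–Stein inequality yields
$$\mathrm{Var}\,F(Z')\le C\,\mathbb E\Big[\|\nabla F(Z')\|^2+\sum_\alpha(\Lambda_\alpha^{(2)})^2\Big]\le C/n.$$

For the mean, let $Z^{(s)}$ take each entry independently from $Z'$ with probability $s$, and otherwise from an independent truncated Gaussian matrix $G'$. The derivative of $\mathbb EF(Z^{(s)})$ is the sum over $\alpha$ of the expected difference between setting entry $\alpha$ to $z'_\alpha$ and to $g'_\alpha$. Expand in that entry at zero. The terms of order at most two cancel, so the derivative is at most $C\,\mathbb E\sum_\alpha\Lambda_\alpha^{(3)}\le Cn^{-1/2}$ in absolute value. Finally, $|\mathbb EF(G')-\mathbb EF(G)|\le Cn^{-1/2}$ by the gradient bound. ∎

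### A.4 Comparison with lifts

The *$N$-fold lift* is the Gaussian model obtained as follows. Multiply $n,p,q,k$ by $N$. Tensor $A,\Gamma,\Sigma_j,J_j,P_j$ with $I_N$, and tensor $\theta_0,\bar y$ with $N^{-1/2}(1,\dots,1)$. This is again an instance of our model, in which each cluster appears $N$ times. It satisfies Assumptions 1 and 2 with the same $L$. Let $\Phi_N$ be the expectation of $F_\lambda$ in this lift.

**Lemma A.3.** *For every $l\ge1$, $|\Phi_{2^l}-\Phi_1|\le Cn^{-1/2}$.*

*Proof.* It suffices to treat $l=1$, since applying that case to successive lifts gives a geometric series.

Index the feature variables of the 2-fold lift by $\alpha=((i,s),(a,s'))$, with $a\le d$ and $s,s'\in\{\pm1\}$. Give this variable variance $1+tss'$, where $t\in[0,1]$, and keep the response noise standard. At $t=0$ we have the lift.

At $t=1$, the normalized design is block diagonal and consists of two independent copies of the original one. The normalized response is the concatenation of their normalized responses, divided by $\sqrt2$. If both copies satisfy $\|\mathcal Y\|\le K$, then so does the combined system, and $F$ is the average of their two values of $F$. Thus $\mathbb EF=\Phi_1+O(e^{-n})$ at $t=1$.

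Gaussian integration by parts gives $\frac d{dt}\mathbb EF=\frac12\sum_\alpha ss'\,\mathbb E\partial_\alpha^2F$. After rotation,
$$E_\alpha=(2n)^{-1/2}(\mathsf r_{is}\mathsf c_{ias'}^{\mathsf T}+\mathsf c_{ias'}\mathsf r_{is}^{\mathsf T}),$$
where the $\mathsf r_{is}$ are orthonormal and $\mathsf c_{ias'}$ does not depend on $s$. Put $\Delta_i=\sum_{a,s'}s'\mathsf c_{ias'}\mathsf c_{ias'}^{\mathsf T}$, which has norm at most $C$.

In (A.5) with two derivatives, write $\xi=U_0^{\mathsf T}x$, $U=U_1$ and $\xi'=U_2x'$. Then $n\frac d{dt}\mathbb EF$ is a mixture of expectations of the following sums, in which $\mathsf r=\mathsf r_{is}$:
$$\sum_{i,s}s\,(\xi^{\mathsf T}\mathsf r)(\mathsf r^{\mathsf T}\xi')\,\mathrm{tr}(\Delta_iU),\qquad\sum_{i,s}s\,(\mathsf r^{\mathsf T}U\mathsf r)\,\xi^{\mathsf T}\Delta_i\xi',\qquad\sum_{i,s}s\,\xi^{\mathsf T}(\mathsf r\mathsf r^{\mathsf T}U^{\mathsf T}\Delta_i+\Delta_iU^{\mathsf T}\mathsf r\mathsf r^{\mathsf T})\xi'.$$
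The third sum is at most $C\sum_{i,s}(|\xi^{\mathsf T}\mathsf r|+|\mathsf r^{\mathsf T}\xi'|)\le C\sqrt n$.

Exchanging the two copies preserves the law of $\mathcal Y$, fixes $\Pi,\Gamma,x,x'$, and sends $\Delta_i$ to $-\Delta_i$. Hence $\mathrm{tr}(\Delta_iU)$ and $\xi^{\mathsf T}\Delta_i\xi'$ have mean zero. Let $\mathsf L$ be the total length of the words. By (A.1), these two quantities are Lipschitz in the underlying standard Gaussians, with constants $C\mathsf L$ and $C\mathsf L/\sqrt n$. The Gaussian Poincaré inequality gives
$$\mathbb E\max_i|\mathrm{tr}(\Delta_iU)|\le\Big(\sum_i\mathbb E|\mathrm{tr}(\Delta_iU)|^2\Big)^{1/2}\le C\mathsf L\sqrt n,\qquad\mathbb E|\xi^{\mathsf T}\Delta_i\xi'|\le\frac{C\mathsf L}{\sqrt n}.$$
Since $\sum_{i,s}|\xi^{\mathsf T}\mathsf r||\mathsf r^{\mathsf T}\xi'|\le C$, the first two sums have expected absolute value at most $C\mathsf L\sqrt n$. Thus $|\frac d{dt}\mathbb EF|\le Cn^{-1/2}$. ∎

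### A.5 The limit of the lifts

**Lemma A.4.** *Fix the original model and $\lambda>0$. The systems (3.1) and (3.3) have unique nonnegative solutions, and $\Phi_N\to\mathcal R_\lambda$ as $N\to\infty$.*

*Proof.* **Uniqueness.** List the matrices $\mathrm{diag}(S_j,0)$ and $\mathrm{diag}(0,P_j)$ as $\Omega_l$. Let $l\mapsto l^*$ exchange the two matrices of each block. Let $t_l=b_j$ for the first kind and $t_l=a_j$ for the second. With
$$H_0=\begin{pmatrix}\lambda I&-A^{\mathsf T}\\A&I\end{pmatrix},\qquad\mathcal S(t)=\sum_lt_{l^*}\Omega_l,\qquad Q=(H_0+\mathcal S(t))^{-1},$$
the system (3.1) reads $t_l=\mathrm{tr}(\Omega_lQ)/n$.

Let $\mathcal D=\mathrm{diag}(\lambda I,I)+\mathcal S(t)$ be the symmetric part of $Q^{-1}$. Then $(Q+Q^{\mathsf T})/2=Q\mathcal DQ^{\mathsf T}=Q^{\mathsf T}\mathcal DQ$. Since $\Omega_l\neq0$, every nonnegative solution satisfies
$$t_l>\sum_o\mathcal K_{lo}t_{o^*},\qquad\mathcal K_{lo}=\tfrac1n\mathrm{tr}(\Omega_lQ\Omega_oQ^{\mathsf T})\ge0.\tag{A.7}$$
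The same holds with $Q$ and $Q^{\mathsf T}$ exchanged.

Let $t'$ be another solution, and define $\mathcal K'$ from $Q'^{\mathsf T}$. Suppose that $\epsilon=\max_l|t_l-t'_l|/\sqrt{t_lt'_l}$ is positive. The identity $Q-Q'=Q\mathcal S(t'-t)Q'$ and two applications of Cauchy–Schwarz give
$$|t_l-t'_l|\le\epsilon\sum_o\sqrt{\mathcal K_{lo}t_{o^*}}\sqrt{\mathcal K'_{lo}t'_{o^*}}<\epsilon\sqrt{t_lt'_l}$$
for every $l$, which is a contradiction.

List $\tau_j^2,\nu_j^2$ as $x_l$ in the same order. Then (3.3) reads $x_l=c_l+\sum_o\mathcal K_{lo}x_{o^*}$ with $c_l\ge0$. By (A.7), the matrix of this system has spectral radius below one. It thus has a unique solution, which is nonnegative.

**The resolvent.** We now work in the rotated $N$-fold lift and write $n$ for its sample size. We use the blocks $P_j\otimes I_N$, whose number does not grow. Lifting leaves (3.1), (3.3) and $\mathcal R_\lambda$ unchanged. Constants may now depend on $\lambda$ and on the original model.

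Let $H$ be $H_0$ with $A$ replaced by $n^{-1/2}X_L$, and let $R=H^{-1}$. Then $\|R\|\le1/\min(\lambda,1)$ and $R+R^{\mathsf T}\succeq0$. In $\mathbb R^d\oplus\mathbb R^n$, put $\mathsf r_i=(0,e_i)$ and $\mathsf c_{ia}=(J_i\Sigma_i^{1/2}e_a,0)$, with $\mathsf c_{i,d+1}=0$. Then
$$H=H_0+\sum_\alpha z_\alpha H_\alpha,\qquad H_\alpha=n^{-1/2}(\mathsf r_i\mathsf c_\alpha^{\mathsf T}-\mathsf c_\alpha\mathsf r_i^{\mathsf T}),\qquad\Big\|\sum_\alpha x_\alpha H_\alpha\Big\|_F\le\frac{C\|x\|}{\sqrt n}.$$
The variables $\hat t_l=\mathrm{tr}(\Omega_lR)/n$ lie in $[0,C]$, and have variance $O(n^{-2})$ by the Poincaré inequality. With $\tilde S_i=\mathrm{diag}(S_i,0)$, direct expansion gives
$$-\sum_\alpha H_\alpha RH_\alpha=\mathcal S(\hat t)-\frac1n\sum_i\big(\mathsf r_i\mathsf r_i^{\mathsf T}R^{\mathsf T}\tilde S_i+\tilde S_iR^{\mathsf T}\mathsf r_i\mathsf r_i^{\mathsf T}\big).$$
The last term has Frobenius norm $O(n^{-1/2})$. Integration by parts in $\mathbb E[HR]=I$ therefore gives $(H_0+\mathcal S(\mathbb E\hat t))\,\mathbb ER=I+o(1)$ in operator norm. Every limit point of $\mathbb E\hat t$ thus solves (3.1). This proves existence, and uniqueness gives $\hat t\to t$ in probability.

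**The estimator.** Let $w=(\theta,v)=R\,(0,y/\sqrt n)$, so that $\theta=\hat\theta_\lambda$. All moments of $\|w\|$ are bounded. Define
$$u_i=\big(\Sigma_i^{1/2}(\theta_0-J_i\theta),\sigma\big)\in\mathbb R^{d+1},\qquad\tilde u_i=\sum_au_{ia}\mathsf c_{ia},\qquad\varphi_\alpha=n^{-1/2}(v_i\mathsf c_\alpha+u_{ia}\mathsf r_i).$$
Rearranging and differentiating $Hw=(0,y/\sqrt n)$ gives
$$H_0w=(0,\bar y)+\sum_\alpha z_\alpha\varphi_\alpha,\qquad\partial_\alpha w=R\varphi_\alpha,\qquad\partial_{\alpha'}\varphi_\alpha=-H_\alpha R\varphi_{\alpha'}.$$
Let $\hat a_j$ be the entry of $\hat t$ corresponding to $a_j$. Expanding as before,
$$\sum_\alpha H_\alpha R\varphi_\alpha=\mathcal S(\hat t)w-\Big(\sum_j\hat a_jJ_j\Sigma_j\theta_0,0\Big)+\frac1n\sum_i\big((\tilde u_i^{\mathsf T}R\mathsf r_i)\mathsf r_i-v_i\tilde S_iR^{\mathsf T}\mathsf r_i\big).$$
The last term has norm at most $C(1+\|w\|)/\sqrt n$. With $\xi=\sum_\alpha(z_\alpha\varphi_\alpha-\partial_\alpha\varphi_\alpha)$, we conclude that
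$$w=Q\Big[\Big(\sum_ja_jJ_j\Sigma_j\theta_0,\ \bar y\Big)+\xi\Big]+o_{L^2}(1).\tag{A.8}$$

Integration by parts gives $\mathbb E\xi=0$. For a deterministic symmetric matrix $\mathsf B$ of bounded norm, integrating by parts twice gives the second-order Stein formula
$$\mathbb E\,\xi^{\mathsf T}\mathsf B\xi=\mathbb E\sum_\alpha\varphi_\alpha^{\mathsf T}\mathsf B\varphi_\alpha+\mathbb E\sum_{\alpha,\alpha'}(H_\alpha R\varphi_{\alpha'})^{\mathsf T}\mathsf B\,H_{\alpha'}R\varphi_\alpha.$$
To bound the double sum, set $\mathcal T_{xyz}=\sum_\alpha(H_\alpha)_{xy}(R\varphi_\alpha)_z$. The sum equals $\sum\mathcal T_{xyz}\mathsf B_{xx'}\mathcal T_{x'zy}$. Its absolute value is at most
$$\|\mathsf B\|\,\|\mathcal T\|_F^2\le\frac Cn\sum_\alpha\|R\varphi_\alpha\|^2\le\frac Cn(1+\|w\|^2).$$
For the single sum, note that
$$\sum_\alpha\varphi_\alpha\varphi_\alpha^{\mathsf T}=\frac1n\sum_i\Big(v_i^2\tilde S_i+\|u_i\|^2\mathsf r_i\mathsf r_i^{\mathsf T}+v_i(\tilde u_i\mathsf r_i^{\mathsf T}+\mathsf r_i\tilde u_i^{\mathsf T})\Big).$$
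The cross terms contribute nuclear norm at most $C(1+\|w\|^2)/\sqrt n$.

By (A.8), a quadratic polynomial in $w$ with coefficients of bounded norm therefore has, up to $o(1)$, the same expectation as under (3.2) with the variances
$$\hat\nu_j^2=\mathbb E\|P_jv\|^2,\qquad\hat\tau_j^2=\sigma^2+\mathbb E\|\Sigma_j^{1/2}(\theta_0-J_j\theta)\|^2.$$
These variances are themselves expectations of such polynomials. They thus solve the fixed nonsingular system (3.3) up to $o(1)$, and converge to its solution. It follows that $\mathbb E\,\mathrm{Risk}(\hat\theta_\lambda)\to\mathcal R_\lambda$. The risk has bounded second moment and equals the bounded variable $F_\lambda$ with probability tending to one. Hence $\Phi_N\to\mathcal R_\lambda$. ∎

### A.6 Proof of Theorem 3.1

Lemma A.4 gives existence and uniqueness. Together with (A.4) for the lifts, it also gives the Lipschitz bound.

Lemmas A.3 and A.4 give $|\mathbb EF_\lambda(G)-\mathcal R_\lambda|\le Cn^{-1/2}$ for $\lambda>0$, with $C$ independent of $\lambda$. By continuity the bound also holds at $\lambda=0$.

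Outside an event of probability $Cn^{-\eta/4}$, we have $\mathrm{Risk}(\hat\theta_\lambda)=F_\lambda(Z)$ by Lemma A.1, and $|F_\lambda(Z)-F_\lambda(Z')|\le Cn^{-1/2}$ by (A.2) and (A.6). Lemma A.2 and Chebyshev's inequality prove the claim for $t$ above a constant. For smaller $t$ it is trivial after enlarging $C$. ∎

### A.7 Proofs of Theorems 3.2–3.4

In each theorem, Assumption 2 holds for large $n$ after enlarging $L$. Since $|\mathcal R_\lambda-\mathcal R_0|\le C\lambda$, we may first let $n\to\infty$ at fixed $\lambda$, and then let $\lambda\to0$.

Merge the blocks. For centers there is one block, with $P_1=I$ and $J_1=J$. For averages there are two, of ranks $k$ and $n-k$, with $J_1=I$, $J_2=J$ and $P_2A=0$. An empty second block has $a_2=\nu_2=0$.

Put $\bar a_j=a_j/\lambda$ and $\beta_j=\lambda(1+b_j)$, and divide $v_*,h,\nu_j$ by $\lambda$. Since $\bar y=A\theta_0$, equations (3.1) and (3.2) become
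$$T=\Big(I+\sum_j\bar a_jJ_j+\frac B{\beta_1}\Big)^{-1},\qquad\beta_j=\lambda+\frac{\mathrm{tr}(J_jT)}n,\qquad\bar a_j\beta_j=\frac{\mathrm{tr}P_j}n-\mathbf 1_{j=1}\frac{\mathrm{tr}(BT)}{n\beta_1},$$
$$\theta_*-\theta_0=T\big(-\theta_0+h+A^{\mathsf T}g/\beta_1\big),\qquad\beta_jP_jv_*=P_j\big(g-A(\theta_*-\theta_0)\big).$$
At fixed $\lambda$, all scalar parameters are bounded uniformly in $n$. For $\nu_j^2,\tau_j^2$ this holds because they are limits of the moments in Lemma A.4. We pass to convergent subsequences and omit $o(1)$ terms. Under Assumption 3, the matrices $B$ and $\Gamma-I$ drop out of all normalized traces. Write $\bar u=T\theta_0$.

**Proof of Theorem 3.2.** The equations give $\bar a_1\beta_1=1$ and $(1-\lambda/\beta_1)(\beta_1+1)=\psi_q$. Hence $\beta_1\to\psi_q-1$ and $\bar u-u\to0$ as $\lambda\to0$. The trace $V$ of the covariance of $\theta_*$ satisfies
$$V=\frac{\psi_q}{(\beta_1+1)^2}\big(\sigma^2+r_{\rm s}^2+\bar u^{\mathsf T}(J+B)\bar u+V\big),$$
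and $\mathcal R_\lambda=\sigma^2+\bar u^{\mathsf T}\Gamma\bar u+V$. Solving for $V$ gives the result. ∎

**Proof of Theorem 3.3.** The equations give
$$\bar a_1\beta_1=\kappa,\qquad\bar a_2\beta_2=1-\kappa,\qquad\beta_2=\lambda+\frac{\psi_q}{1+\bar a_1+\bar a_2},\qquad\beta_1=\beta_2+\frac{\psi_p}{1+\bar a_1}.$$
Put $D_1=\beta_1+\kappa$, $D_2=\beta_2(1+\bar a_1+\bar a_2)$ and $\varrho=\beta_2/\beta_1$. Then
$$\varrho=1-\psi_p/D_1,\qquad D_2=\beta_1+1-\psi_p,\qquad(1-\lambda/\beta_2)D_2=\psi_q.$$
In particular, $\beta_1>\max(0,\psi_p-\kappa,\psi_d-1)$. Suppose that $\beta_1-\max(0,\psi_p-\kappa)$ stays bounded away from zero along a sequence $\lambda\to0$. Then so does $\beta_2$, which forces $\beta_1\to\psi_d-1$. Therefore
$$\beta_1\to\max(0,\ \psi_p-\kappa,\ \psi_d-1).$$
The three entries of this maximum correspond to the three regimes.

Let $V_{\rm s},V_{\rm ns}$ be the traces of the covariances of the two parts of $\theta_*$, and let $V$ be their sum. Then $\mathcal R_\lambda=\sigma^2+\bar u^{\mathsf T}\Gamma\bar u+V$. With $\Theta_j=\beta_j^2\nu_j^2$, the system (3.3) becomes
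$$V_{\rm s}=\frac{\psi_p\Theta_1}{D_1^2},\qquad V_{\rm ns}=\frac{\psi_q(\varrho^2\Theta_1+\Theta_2)}{D_2^2},$$
$$\Theta_1=\kappa(\sigma^2+\|\bar u\|^2+V)+\bar u^{\mathsf T}B\bar u,\qquad\Theta_2=(1-\kappa)(\sigma^2+r_{\rm s}^2+\|J\bar u\|^2+V_{\rm ns}).$$
As $\lambda\to0$, the coefficients converge uniformly over bounded $B$ and $\theta_0$. The eliminations below show that each limiting system is nonsingular, so we may solve it in the limit.

(i) Here $D_1=\kappa$, $D_2=1-\psi_p$ and $\varrho=1-\psi_p/\kappa$. Also $\bar u=0$, because $\bar a_1\to\infty$. The first equation gives $\sigma^2+V=(\sigma^2+V_{\rm ns})/\varrho$. The second then gives
$$(1-\psi_d)V_{\rm ns}=\psi_q\Big(\sigma^2+\frac{1-\kappa}{1-\psi_p}r_{\rm s}^2\Big).$$

(ii) Here $D_1=\psi_p$, $D_2=1-\kappa$ and $\varrho=0$. Also $\bar u=(u,0)$, because $\bar a_2\to\infty$. Hence
$$V_{\rm ns}=\frac{\psi_q(\sigma^2+r_{\rm s}^2)}{1-\kappa-\psi_q},\qquad V_{\rm s}=\frac{\kappa(\sigma^2+V_{\rm ns})}{\psi_p-\kappa}+u^{\mathsf T}Wu.$$

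(iii) Here $\beta_1=\psi_d-1$, $D_2=\psi_q$, $\varrho D_1=\psi_q+\kappa-1$, $\bar a_2=\omega$ and $\bar u=u$. The two equations read
$$D_1V_{\rm s}=(1-\varrho)\Theta_1,\qquad D_1V_{\rm ns}=\varrho\,\Theta_1+\frac{1-\kappa}\varrho\big(\sigma^2+r_{\rm s}^2+\|Ju\|^2\big).$$
Adding them gives $V=\kappa\sigma^2/\beta_1+\omega(\sigma^2+r_{\rm s}^2)+u^{\mathsf T}Wu$.

Substituting into $\sigma^2+\bar u^{\mathsf T}\Gamma\bar u+V$ gives the three formulas. ∎

**Proof of Theorem 3.4.** Here $B=\gamma UU^{\mathsf T}$. At $\lambda>0$, write $\beta=\beta_1$, $\zeta=\beta/(\beta+\gamma)$ and $D=\beta(1+\bar a_1)$. The matrix $T$ acts as $\zeta$ on the range of $U$, as $\beta/D$ on the non-sensitive coordinates, and as one on the remaining directions. Thus
$$D=\beta+1-\kappa+\kappa\zeta,\qquad(1-\lambda/\beta)D=\psi_q.$$
Since $D$ increases with $\beta$, starting from $1-\kappa$, the triple $(\beta,\zeta,D)$ tends to the values in the statement as $\lambda\to0$. The system (3.3) reads
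$$\beta^2\nu^2=(1-\kappa+\kappa\zeta^2)\tau^2+\gamma\zeta^2\rho r_{\rm s}^2,\qquad\tau^2=\sigma^2+r_{\rm s}^2+\frac{\beta^2}{D^2}(r_{\rm ns}^2+\psi_q\nu^2).$$
Eliminating $\nu^2$ gives the stated $\tau^2$. Its limiting denominator is $(1-\kappa)(1-\kappa-\psi_q)$ or $\psi_q(\beta+\kappa\zeta-\kappa\zeta^2)$ according to the regime, and is positive in both.

The response noise and the non-sensitive coordinates together contribute $\tau^2-r_{\rm s}^2$ to the risk. The range of $U$ contributes $(1+\gamma)\big(\zeta^2\rho r_{\rm s}^2+\kappa\gamma\tau^2/(\beta+\gamma)^2\big)$. The remaining directions contribute $(1-\rho)r_{\rm s}^2$. Their sum is the claimed value. ∎

### A.8 Proof of Theorem 4.1

If $\psi_p<\kappa<1$, Theorem 3.3(i) gives
$$\frac1\Delta\ge\frac{\kappa(1-\psi_p)}{\kappa-\psi_p}>1.$$
If $\kappa<\psi_p$, part (ii) applies. It gives $\sigma^2\phi(\kappa)\le\mathcal R\le\sigma^2\phi(\kappa)+C'r_{\rm s}^2$, where $C'=C'(L,\psi_p,\psi_q,\kappa)$ and
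$$\phi(\kappa)=\frac{\psi_p}{\psi_p-\kappa}\cdot\frac{1-\kappa}{1-\kappa-\psi_q}.$$
On $[0,\psi_p)$, the function $\phi$ increases strictly from $1/(1-\psi_q)$ to infinity. It therefore crosses $1/(1-\psi_d)$ exactly once. Clearing denominators shows that the crossing point solves the stated quadratic. That quadratic is positive at $0$ and negative at $\psi_p$, so the crossing point is its smaller root $\kappa_*$. Both claims follow. ∎
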